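# Which Neurons Do Different Neural Networks Share: A Law for the Maximum Subspace Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2018) compared networks trained from different initializations through their maximum subspace match, and found it almost empty in most layers. They left open whether the networks really differ or the metric is at fault. In this work, we determine which neurons the maximum match contains. Our main theorem applies to any architecture and any training procedure that is locally Lipschitz in its Gaussian seed. If the trained activations have sensitivity $L$ to the seed, then the unmatched neurons near any $m$-dimensional subspace have total squared norm $\tilde O(L^2m)$. This bound is optimal up to logarithms. In short, what one network represents redundantly is also found in the other. We apply the theorem to smooth deep networks of width $n$, trained for a bounded number of steps in the feature learning regime, on data of any size and dimension. Up to vanishing errors, the maximum $\epsilon$-match consists of the neurons within relative distance $\epsilon$ of the top $n^{1\pm o(1)}$ principal components of the layer's mean kernel. Finally, we solve an explicit task, in which neurons that respond to nuisance variables can be matched only in polynomially large groups.

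## 1 Introduction

Much of the effort to interpret neural networks presumes that a second training run would find the same features as the first. Li et al. (2016) tested this empirically. Wang et al. (2018) made the question precise: two sets of neurons *match* if every neuron in either set is approximately a linear combination of the other set. They showed that there is a unique maximum match, and that every match is a union of simple matches. In their experiments the maximum match was almost empty in most convolutional layers, and small simple matches were rare. They ended by asking whether different runs learn entirely different representations, or whether subspace match is a poor measure of similarity.

Later work leaned towards the second answer. Johnson (2019) argued that the measure may be uninformative. Kornblith et al. (2019) found that independently trained networks have closely aligned kernels. There is also a structural reason for doubt. The maximum match is computed by repeatedly deleting neurons that the other side cannot express, and one deletion can cause the next. Two layers can have almost the same kernel and almost the same span, and still unravel completely (Appendix D).

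Existing theory does not say whether trained networks unravel in this way. Guth et al. (2024) and Kang et al. (2025) relate similarity to the kernel spectrum, as Bach (2017) does for approximation by random features. These works model neurons as independent or conditionally independent samples, and do not treat the maximum match. Yang and Hu (2021) and Altrock and Dereich (2026) analyze actual training, but let the width grow on a fixed input domain. Yamins and Nayebi (2026) study when affine alignment forces the alignment of single units. To our knowledge, no earlier result locates the maximum match of trained networks when the dimension of the data competes with the width.

We show that the match is governed by *redundancy*. If many neurons of one network lie near a low-dimensional subspace, then almost all of them are matched, unless training is very sensitive to its seed. We assume no independence between neurons and no infinite-width limit. The idea is that any cascade of deletions, however long, yields a simple test that tells the neurons of one network from those of the other. No such test can distinguish two runs of an insensitive procedure.

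This paper makes three contributions.

1. We prove the Redundancy Theorem, a nearly optimal bound on the unmatched neurons for an arbitrary training procedure, together with a converse.
2. We characterize the maximum match of smooth deep networks trained by gradient descent, uniformly in the data. The result covers any fixed number of steps. When backpropagated signals are clipped, it covers arbitrarily many steps over a diverging time.
3. On an explicit task, we find the sharp threshold for the maximum match and show that the similarity is distributed rather than local.

Section 2 sets up the model and Section 3 presents the general theory. Section 4 treats trained networks, Section 5 solves the explicit task, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

Fix $d$ evaluation inputs; in a convolutional layer these are pairs of an image and a position. None of our general bounds depends on $d$. We equip $\mathcal H=\mathbb R^d$ with the inner product $\langle u,v\rangle=\operatorname{avg}_a u(a)v(a)$ and its norm $|\cdot|$. The same letter denotes a neuron and its activation vector in $\mathcal H$. For a subspace $S$ with orthogonal projection $P_S$, put
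$$\delta(v,S)=\operatorname{dist}(v,S)^2/|v|^2,\qquad \delta(0,S)=0 .$$
The *energy* of a set of neurons is $\mathcal E(X)=\sum_{x\in X}|x|^2$. For neurons of unit norm it is their number.

**Definition 1 (Match; Wang et al., 2018).** Let $\mathcal X,\mathcal Y$ be two layers of $n$ neurons each, and let $\epsilon\in(0,1)$. Subsets $X\subseteq\mathcal X$ and $Y\subseteq\mathcal Y$ form a *match* if $\delta(x,\operatorname{span}Y)\le\epsilon^2$ for all $x\in X$ and $\delta(y,\operatorname{span}X)\le\epsilon^2$ for all $y\in Y$.

The union of all matches is a match, the *maximum match* $(X^*,Y^*)$. The *maximum matching similarity* is $s(\epsilon)=(|X^*|+|Y^*|)/2n$. A nonempty match is *simple* if it is not a union of smaller matches. A match that is minimal among those containing a given neuron is simple (Wang et al., 2018, Theorem 10).

We regard initialization and training together as a map from a standard Gaussian *seed* $\theta$, of any dimension, to the trained layer $z(\theta)=(z_1(\theta),\dots,z_n(\theta))\in\mathcal H^n$. The two layers are $\mathcal X=z(\theta)$ and $\mathcal Y=z(\theta')$ for independent seeds. By symmetry, every statement about $\mathcal X$ also holds for $\mathcal Y$.

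**Definition 2 (Sensitivity).** Suppose $z$ is locally Lipschitz. Let $J_a(\theta)$ be the Jacobian of $\theta\mapsto(z_i(\theta)(a))_{i\le n}\in\mathbb R^n$. The *sensitivity* $L$ is defined by
$$L^2=\mathbb E\operatorname{avg}_a\|J_a(\theta)\|^2,$$
where $\|\cdot\|$ is the operator norm for the ordinary Euclidean norms.

For example, an untrained layer $z_i(a)=\sigma(\langle\theta_i,a\rangle)$ with unit inputs and a 1-Lipschitz $\sigma$ has $L\le1$ at every width.

The *mean kernel* is the operator $K=\frac1n\mathbb E\sum_i z_i\otimes z_i$ on $\mathcal H$. Its trace $\tau$ is the mean energy of a neuron. We write $V_m$ for the span of its top $\lfloor m\rfloor$ eigenvectors, with $V_m=\mathcal H$ if $m\ge d$.

The letters $C,c$ denote positive constants that may change from line to line. In Section 3 they are absolute.

## 3 A Theory of Matches between Independent Runs

### 3.1 Redundant Neurons Are Matched

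Our main theorem says that the unmatched neurons cannot crowd around any low-dimensional subspace.

**Theorem 3 (Redundancy Theorem).** *Let $n\ge3$, $m\ge1$ and $\epsilon,\gamma\in(0,1)$. For every locally Lipschitz $z$,*
$$\mathbb E\sup_{\dim V\le m}\mathcal E\big(\{x\in\mathcal X\setminus X^*:\ \delta(x,V)\le\epsilon^2-\gamma\}\big)\ \le\ C\gamma^{-6}L^2m\log^9n+\frac\tau n .$$

The subspace may be chosen after training. Take $L=O(1)$ and neurons of constant norm. If one trained layer can be approximated in $n/\operatorname{polylog}n$ dimensions, then almost all of it is matched by an independent run, at essentially the same tolerance.

The theorem also applies to part of a layer. With $m=1$, it says that any family of nearly parallel neurons has only polylogarithmically many unmatched members.

**Remark 1.** The factor $L^2m$ cannot be improved, and the conclusion fails completely without a bound on the sensitivity. See Appendix D.

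### 3.2 From Cascades to Tests

Theorem 3 rests on two lemmas. Put $r=16m/\gamma^2$. A *test* $w$ consists of a subspace $V$ and two chains of subspaces $A_1\supseteq\dots\supseteq A_{2n}$ and $B_1\supseteq\dots\supseteq B_{2n}$, all of dimension at most $r$. For $v\ne0$, define
$$\mu_t(v)=\delta(v,B_t)-\delta(v,V)-\tfrac{3\gamma}4,\qquad \nu_t(v)=\epsilon^2-\delta(v,A_t)-\tfrac\gamma4,$$
$$M_w(v)=\max_t\min\{\mu_t(v),\nu_t(v)\}.$$
Thus $M_w(v)>0$ if, at some time, the first chain still explains $v$ while the second no longer does.

**Lemma 4 (Separation Lemma).** *For any two layers and any $V$ with $\dim V\le m$, there is a test $w$ such that*

1. *$M_w(x)\ge\gamma/4$ for every $x\in\mathcal X\setminus X^*$ with $\delta(x,V)\le\epsilon^2-\gamma$;*
2. *$M_w(y)\le-\gamma/4$ for every nonzero $y\in\mathcal Y$.*

Next we smooth the test. Let $\beta=20\gamma^{-1}\log n$, and set
$$\Xi_w=\sum_{t=1}^{2n}\frac1{e^{-\beta\mu_t}+e^{-\beta\nu_t}},\qquad \psi_w=\frac{\Xi_w}{1+\Xi_w},\qquad \Phi_w(z)=\Big(\sum_{i:\,z_i\ne0}|z_i|^2\psi_w(z_i)\Big)^{1/2}.$$

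**Lemma 5 (Indistinguishability Lemma).** $\ \mathbb E\sup_w|\Phi_w(\mathcal X)-\Phi_w(\mathcal Y)|^2\le C\beta^4L^2r\log^5n$.

A chain has order $r^2$ free parameters even inside a fixed $r$-dimensional space. The point of Lemma 5 is that its bound is linear in $r$ and independent of $d$.

### 3.3 Neurons in the Spectral Tail Are Not Matched

The converse needs no assumption on training. It applies to every neuron that the other layer can predict linearly, and so in particular to every neuron of $X^*$.

**Theorem 6.** *Let $\mathcal X,\mathcal Y$ be independent and identically distributed, with $\tau<\infty$. Let $V$ be a deterministic subspace and $Q=I-P_V$. Then, for every $\gamma>0$,*
$$\mathbb E\,\mathcal E\big(\{x\in\mathcal X:\ \delta(x,\operatorname{span}\mathcal Y)\le\epsilon^2,\ \delta(x,V)\ge\epsilon^2+\gamma\}\big)\le4\gamma^{-2}n^2\|QKQ\|.$$
*For $V=V_M$ the right side is at most $4\gamma^{-2}n^2\tau/M$.*

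## 4 Trained Networks

Consider a network of fixed depth $H$:
$$h^1(a)=Ua,\qquad h^{l+1}(a)=W^l\sigma(h^l(a)),\qquad f(a)=\tfrac1n v^\top\sigma(h^H(a)).$$
The seed consists of the initial entries of $U$, $\sqrt n\,W^l$ and $v$. Inputs have Euclidean norm at most 1, and labels lie in $[-1,1]$. Let $\mathcal L'$ be the derivative of the loss in $f$. The backpropagated signals are
$$g^H=\sigma'(h^H)\odot[\mathcal L'v],\qquad g^l=\sigma'(h^l)\odot[(W^l)^\top g^{l+1}].$$
A step of size $\eta$, averaged over a batch, is
$$U\leftarrow U-\eta\operatorname{avg}g^1a^\top,\qquad W^l\leftarrow W^l-\tfrac\eta n\operatorname{avg}g^{l+1}\sigma(h^l)^\top,\qquad v\leftarrow v-\eta\operatorname{avg}\mathcal L'\sigma(h^H).$$
This is the maximal update parametrization, in which every layer learns features (Yang and Hu, 2021). The two runs use the same batches. The layer $z$ is $\sigma(h^l)$ after training, for any $l$. We consider two settings.

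- **Setting A (plain gradient descent).** The number of steps and the step sizes are fixed. The activation and the loss are $C^2$ with polynomially bounded second derivatives. This includes tanh, softplus and GELU, with the square or logistic loss.
- **Setting B (clipped backpropagation).** The bracketed vectors are clipped entrywise to a fixed interval, a device used for instance by Graves (2013). The functions $\sigma,\sigma',\sigma'',\mathcal L',\mathcal L''$ are bounded. The number of steps is arbitrary, and the step sizes sum to $T\le(\log n)^{1/(6H+3)}$.

From now on, constants may depend on these fixed choices. They do not depend on the width, the input dimension, the batches or the evaluation set.

**Lemma 7 (Sensitivity Lemma).** *Let $n\ge8$. In Setting A, $L$ and $\tau$ are at most $\log^Cn$. In Setting B, $\tau\le C$, and with probability $1-Ce^{-cn}$ the map $z$ agrees with a map that has $\tau\le C$ and $L\le\exp(C\log^{1/3}n)$.*

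For Setting A we prove the lemma for a general class of tensor programs. Hence the lemma and the next theorem also cover convolutions with a fixed filter size, average pooling, residual connections, momentum and weight decay.

For the rest of the main text let $\gamma=1/\log n$, and call a neuron *active* if $|x|\ge\gamma$.

**Theorem 8 (Spectral Law).** *Let $\omega=\log^Cn$ in Setting A, with $C$ large enough, and $\omega=\exp\sqrt{\log n}$ in Setting B. For all large $n$ and every $\epsilon\in(0,1)$, with probability at least $1-\gamma$, all but $\gamma n$ of the active neurons $x\in\mathcal X$ satisfy*
$$\delta(x,V_{n/\omega})\le\epsilon^2-\gamma\quad\Longrightarrow\quad x\in X^*\quad\Longrightarrow\quad\delta(x,V_{n\omega})<\epsilon^2+\gamma .$$

Let $p_m(u)$ be the fraction of neurons in the two layers with $\delta(\cdot,V_m)\le u$, and let $\iota$ be the fraction that are inactive. With probability at least $1-2\gamma$, Theorem 8 gives
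$$p_{n/\omega}(\epsilon^2-\gamma)-\gamma-\iota\ \le\ s(\epsilon)\ \le\ p_{n\omega}(\epsilon^2+\gamma)+\gamma+\iota .$$
So the similarity curve of Wang et al. is the distribution function of the relative error left by about $n$ principal components.

In these settings, this answers their closing question.

1. Low similarity is not an artifact of cascading deletions. The neurons that plain linear regression on $\mathcal Y$ predicts within $\epsilon$ lie between the same two sets as $X^*$, by the same proof.
2. Low similarity does not mean that the runs are unrelated. It means that typical neurons have more than about an $\epsilon^2$ share of their energy beyond the top $n/\omega$ principal components.

**Remark 2.** In Setting A, the bounds of Appendix B and the Poincaré inequality show that the kernel of a single run is within $n^{-1/2}\log^Cn$ of $K$ in root mean square Frobenius norm. This holds however much energy lies in the spectral tail. Closely aligned kernels, as observed by Kornblith et al. (2019), are therefore compatible with an almost empty maximum match.

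## 5 A Solvable Task

An input consists of a signal token, taking a fixed number of values, and $j$ nuisance tokens from a vocabulary of size $D$. The tokens are one-hot encoded, concatenated and normalized. The label depends only on the signal token.

We train the fully connected network of Section 4, in either setting. The set of all inputs serves both as the batch and as the evaluation set. Fix $j$, $\epsilon$ and a non-integer $\kappa\in(1,j)$. Let $n=\lceil D^\kappa\rceil$ and $D\to\infty$.

Let $F_i$ be the span of the functions that depend on the signal token and on at most $i$ nuisance tokens. Then $\delta(x,F_i)$ is the share of the energy of $x$ in interactions among more than $i$ nuisance tokens.

### 5.1 Maximum Match

In this task the window between $n/\omega$ and $n\omega$ disappears.

**Theorem 9.** *Let $k=\lfloor\kappa\rfloor$. With probability $1-o(1)$, all but $o(n)$ active neurons $x\in\mathcal X$ satisfy*
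$$\delta(x,F_k)\le\epsilon^2-\gamma\quad\Longrightarrow\quad x\in X^*\quad\Longrightarrow\quad\delta(x,F_k)<\epsilon^2+\gamma .$$

Each extra factor $D$ in width thus lets the two runs agree on one more order of interaction. The obstacle to matching consists entirely of variables that are irrelevant to the label.

### 5.2 Simple Match

We next ask whether the agreement is local or distributed.

**Theorem 10.** *With probability $1-o(1)$, all but $o(n)$ active neurons $x\in\mathcal X$ satisfy the following.*

1. *If $\delta(x,F_0)\ge\epsilon^2+\gamma$, then every match containing $x$ has at least $D/\log^Cn$ neurons.*
2. *If $\delta(x,F_1)\le\epsilon^2-\gamma$, then some simple match containing $x$ has at most $D^{1+o(1)}$ neurons.*

When both conditions hold, the smallest simple match containing $x$ has size $D^{1\pm o(1)}$. Such a neuron is shared by the two networks, yet no neuron or small group of neurons in the other network corresponds to it.

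## 6 Conclusion

We have shown that independent runs of an insensitive training procedure share what they represent redundantly. For the trained networks of Section 4, this identifies the maximum match, neuron by neuron, from the principal components of the mean kernel.

The results have limits. Theorem 3 holds at any training time, but we bound the sensitivity only in Settings A and B. These cover neither training to convergence nor exact ReLU, whose gradient steps are discontinuous in the seed. Our logarithmic factors are also too large to give numerical predictions at the widths used by Wang et al. (2018). The main remaining question is how the sensitivity grows during long training. By Theorem 3, its growth is the only way a smooth, redundant layer can fail to match.

## A Omitted Proofs in Section 3

Write $\ell=\log n$, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. We use three standard facts.

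- **(G1) Gaussian concentration** (Ledoux, 2001). If $f_1,\dots,f_M\ge0$ are $b$-Lipschitz functions of a standard Gaussian vector, then $\|\max_jf_j\|_{L^2}\le\max_j\mathbb Ef_j+Cb\sqrt{\log 2M}$.
- **(G2) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $\phi_1,\dots,\phi_M$ have norm at most $\rho$ in a Euclidean space. Every subset of $\{(\langle u,\phi_j\rangle)_j:|u|\le R\}$ contains a $t$-net of itself, in the sup norm, of log-cardinality at most $CR^2\rho^2t^{-2}\log 2M$.
- **(G3) Poincaré inequality in $L^p$** (Pisier, 1986). For a locally Lipschitz function of a standard Gaussian vector and $p\ge2$, $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\||\nabla f|\|_{L^p}$.

### Proof of Lemma 4

Start from $(\mathcal X,\mathcal Y)$ and, as in Algorithm 1 of Wang et al. (2018), delete a neuron that violates Definition 1 for as long as one exists. For $t=1,\dots,2n$, let $(X_t,Y_t)$ be the pair before the $t$-th deletion, kept constant once the process stops. The final pair is a match, so every neuron outside the maximum match is deleted at some step. Zero neurons are never deleted, and we ignore them.

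Scan $\mathcal X$ in reverse order of deletion, beginning with the neurons that are never deleted. *Select* $x$ if
$$\delta(x,S)>\delta(x,V)+\gamma/2,$$
where $S$ is the span of the neurons selected earlier. Let $A_t$ be the span of the selected neurons in $X_t$. Each $X_t$ is an initial segment of the scan, so
$$A_t\subseteq\operatorname{span}X_t,\qquad\delta(x,A_t)\le\delta(x,V)+\gamma/2\quad\text{for all }x\in X_t.\tag{1}$$

We now count the selected neurons. Scale a selected $x$ to unit norm, and let $e$ be the unit vector along $x-P_Sx$. Then
$$\operatorname{dist}(x,S)=\langle e,x\rangle\le|P_Ve|+\operatorname{dist}(x,V).$$
The two distances are at most 1, and their squares differ by more than $\gamma/2$. Hence $|P_Ve|>\gamma/4$. The vectors $e$ are orthonormal, so $\sum_e|P_Ve|^2\le m$. Thus at most $16m/\gamma^2=r$ neurons are selected.

Construct $B_t$ from $\mathcal Y$ in the same way. Together with $V$, these chains form the test $w$.

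Suppose $x$ is deleted at step $t$ and $\delta(x,V)\le\epsilon^2-\gamma$. Then $\delta(x,B_t)\ge\delta(x,\operatorname{span}Y_t)>\epsilon^2$, so $\mu_t(x)\ge\gamma/4$. By (1), $\delta(x,A_t)\le\epsilon^2-\gamma/2$, so $\nu_t(x)\ge\gamma/4$.

Now take a nonzero $y\in\mathcal Y$ and any $t$. If $y\in Y_t$, the analogue of (1) gives $\mu_t(y)\le-\gamma/4$. Otherwise $y$ was deleted at a step $s<t$. Since $A_t\subseteq\operatorname{span}X_s$, we have $\delta(y,A_t)>\epsilon^2$, and so $\nu_t(y)\le-\gamma/4$. ∎

### Proof of Lemma 5

We combine the rotation argument of Maurey and Pisier (Pisier, 1986), a dyadic decomposition as in the Rademacher–Menshov theorem, and Dudley's chaining method.

**Step 1: the derivative of $\Phi_w$.** Let $P_k$, for $k\in\mathcal P$, be the projections onto the $4n+1$ subspaces of the test, and let $P_0=I$. For $v\ne0$ put $\hat v=v/|v|$ and $q_k(v)=|P_k\hat v|^2$.

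Each $\mu_t$ and $\nu_t$ is an affine function of $q(v)\in[0,1]^{\mathcal P}$, with coefficient vector of $\ell_1$ norm at most 2. With $\operatorname{lse}(u)=\log\sum_je^{u_j}$, we have $\log\psi_w(v)=\chi(q(v))$, where
$$\chi=-\operatorname{lse}\Big(0,\,-\operatorname{lse}_t\big(-\operatorname{lse}(-\beta\mu_t,-\beta\nu_t)\big)\Big).$$
The function $\chi$ does not depend on $w$. The first derivative of $\operatorname{lse}$ is an average and the second is a covariance, so both have norm at most 1 with respect to the sup norm. By the chain rule,
$$|\nabla\chi(q)|_1\le C\beta,\qquad|\nabla\chi(q)-\nabla\chi(q')|_1\le C\beta^2|q-q'|_\infty.\tag{2}$$

Fix $z\ne0$ in $\mathcal H^n$. Indices with $z_i=0$ contribute nothing to the derivative of $\Phi_w^2$, and we omit them. The derivative of $q_k$ at $v$ in the direction $\dot v$ is $\frac2{|v|}(\langle P_k\hat v,\dot v\rangle-q_k\langle\hat v,\dot v\rangle)$. Therefore
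$$d\Phi_w(z)[\dot z]=\sum_i\sum_{k\in\{0\}\cup\mathcal P}c_{ik}(\mathbf q^w)\,\langle P_k\hat z_i,\dot z_i\rangle,\tag{3}$$
where $\mathbf q^w=(q(z_i))_i$. For any array $\mathbf q=(q_i)_i$ with $q_i\in[0,1]^{\mathcal P}$, the coefficients are defined by
$$c_i(\mathbf q)=\alpha_i\cdot\big(1-\langle q_i,\nabla\chi(q_i)\rangle,\ \nabla\chi(q_i)\big),\qquad\alpha_i=\frac{|z_i|e^{\chi(q_i)}}{\big(\sum_j|z_j|^2e^{\chi(q_j)}\big)^{1/2}} .$$

Give coefficient arrays the norm $\|c\|=(\sum_i|c_i|_1^2)^{1/2}$. Since $\chi\le0$, we have $\sum_i\alpha_i^2\le1$. By (2), each $\log\alpha_i$ is $C\beta$-Lipschitz in $\mathbf q$ for the sup norm. Differentiating along a segment gives
$$\|c(\mathbf q)\|\le C\beta,\qquad\|c(\mathbf q)-c(\mathbf q')\|\le C\beta^2|\mathbf q-\mathbf q'|_\infty.\tag{4}$$
In particular, $\Phi_w$ is $C\beta$-Lipschitz on $\mathcal H^n$.

**Step 2: rotation.** Let $\dot\theta$ be a standard Gaussian vector independent of $\theta$, and set $\dot z_i(a)=(J_a(\theta)\dot\theta)_i$. Define
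$$\Gamma(\theta,\dot\theta)=\sup_w|d\Phi_w(z(\theta))[\dot z]|,$$
with $\Gamma=0$ if $z(\theta)=0$.

Put $\theta_s=\theta\cos s+\theta'\sin s$. For each $s$, the vectors $\theta_s$ and $\frac d{ds}\theta_s$ are independent standard Gaussians. By Fubini's theorem, almost surely $z$ is differentiable at $\theta_s$ for almost every $s$. The function $s\mapsto\Phi_w(z(\theta_s))$ is Lipschitz and nonnegative, so its derivative vanishes almost everywhere on its zero set. Hence
$$\sup_w|\Phi_w(\mathcal X)-\Phi_w(\mathcal Y)|\le\int_0^{\pi/2}\Gamma\big(\theta_s,\tfrac d{ds}\theta_s\big)\,ds,$$
and the left side has $L^2$ norm at most $\frac\pi2\|\Gamma\|_{L^2}$.

From now on fix $\theta$, put $\Lambda^2=\operatorname{avg}_a\|J_a(\theta)\|^2$, and take expectations over $\dot\theta$ only. It suffices to prove
$$\|\Gamma\|_{L^2}\le C\beta^2\Lambda\sqrt r\,\ell^{5/2}.\tag{5}$$

**Step 3: dyadic blocks.** To each dyadic interval $[s,t]\subseteq[1,2n]$ associate the two projections $P_{A_s}-P_{A_{t+1}}$ and $P_{B_s}-P_{B_{t+1}}$, where $A_{2n+1}=B_{2n+1}=\{0\}$. Call these projections, together with $P_V$, the *blocks* $\Delta_I$.

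For a given chain and a given interval length, the ranks of the blocks sum to at most $r$. Every interval $[t,2n]$ is a disjoint union of at most $C\ell$ dyadic intervals. Thus
$$\sum_I\|\Delta_I\|_F^2\le Cr\ell,\qquad P_k=\sum_{I\in\mathcal I(k)}\Delta_I\quad(k\in\mathcal P),\qquad|\mathcal I(k)|\le C\ell,\tag{6}$$
where the index sets $\mathcal I(k)$ do not depend on $w$.

It follows that $q^w_{ik}=\sum_{I\in\mathcal I(k)}\langle\Delta_I,\hat z_i\otimes\hat z_i\rangle_F$ is a fixed linear functional of $(\Delta_I)_I$, of norm at most $C\sqrt\ell$. There are at most $n(4n+1)$ such functionals. By (G2), the set $\mathcal Q=\{\mathbf q^w\}_w$ has $2^{-j}$-nets $\mathcal Q_j\subseteq\mathcal Q$ in the sup norm with
$$\log|\mathcal Q_j|\le C4^jr\ell^3\qquad(j\ge0).\tag{7}$$

**Step 4: fixed coefficients.** For an array $c$, define the random seminorm
$$N(c)=\sup_w\Big|\sum_{i,k}c_{ik}\langle P_k\hat z_i,\dot z_i\rangle\Big|.$$
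By Cauchy–Schwarz,
$$N(c)\le\|c\|\Big(\sum_i|\dot z_i|^2\Big)^{1/2}\le\|c\|\,\Lambda\,|\dot\theta|.\tag{8}$$
As $N(c)$ is also a seminorm in $\dot\theta$, it is $\Lambda\|c\|$-Lipschitz in $\dot\theta$.

We now bound its mean. The terms with $k=0$ do not depend on $w$. They sum to a centered Gaussian with standard deviation at most $\Lambda\|c\|$. By (6), the other terms sum to
$$\sum_I\Big\langle\Delta_I,\ \sum_ic_{iI}\,\hat z_i\otimes\dot z_i\Big\rangle_F,\qquad c_{iI}=\sum_{k:\,I\in\mathcal I(k)}c_{ik}.$$
For any real numbers $b_i$,
$$\mathbb E\Big\|\sum_ib_i\,\hat z_i\otimes\dot z_i\Big\|_F^2=\operatorname{avg}_{a,a'}\mathbb E\Big(\sum_ib_i\hat z_i(a)(J_{a'}\dot\theta)_i\Big)^2\le\operatorname{avg}_{a,a'}\|J_{a'}\|^2\sum_ib_i^2\hat z_i(a)^2=\Lambda^2\sum_ib_i^2 .$$
Moreover,
$$\sum_Ic_{iI}^2\le\max_I|c_{iI}|\sum_I|c_{iI}|\le C\ell\,|c_i|_1^2 .$$
Cauchy–Schwarz over $I$ and (6) now give $\mathbb EN(c)\le C\Lambda\|c\|\sqrt r\,\ell$. By (G1), every finite set $\mathcal C$ of arrays of norm at most $b$ satisfies
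$$\Big\|\max_{c\in\mathcal C}N(c)\Big\|_{L^2}\le C\Lambda b\big(\sqrt r\,\ell+\sqrt{\log|\mathcal C|}\big).\tag{9}$$

**Step 5: chaining.** By (3), $\Gamma\le\sup_{\mathbf q\in\mathcal Q}N(c(\mathbf q))$. Let $j_*=\lceil\log_2n\rceil$. For $\mathbf q\in\mathcal Q$, choose $\mathbf q^j\in\mathcal Q_j$ within $2^{-j}$ of $\mathbf q$. Then
$$N(c(\mathbf q))\le N(c(\mathbf q^0))+\sum_{j=1}^{j_*}N\big(c(\mathbf q^j)-c(\mathbf q^{j-1})\big)+N\big(c(\mathbf q)-c(\mathbf q^{j_*})\big).$$

By (4), the $j$-th increment has norm at most $C\beta^22^{-j}$. It takes at most $|\mathcal Q_j||\mathcal Q_{j-1}|$ values, none of which depends on $\dot\theta$. By (7) and (9), the supremum over $\mathbf q$ of the $j$-th term has $L^2$ norm at most $C\beta^2\Lambda\sqrt r\,\ell^{3/2}$. The first term obeys the same bound.

For the last term, use (4), the first inequality in (8), and $\mathbb E\sum_i|\dot z_i|^2\le n\Lambda^2$. Its supremum has $L^2$ norm at most $C\beta^2\Lambda$. Summing the $O(\ell)$ terms proves (5). ∎

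### Proof of Theorem 3

Given $V$, take the test $w$ of Lemma 4, and note that $e^{\beta\gamma/4}=n^5$.

Every neuron $x$ counted in the theorem has $\Xi_w(x)\ge n^5/2$, so $\psi_w(x)\ge1/2$. Every nonzero $y\in\mathcal Y$ has $\psi_w(y)\le\Xi_w(y)\le2n^{-4}$. The energy in question is therefore at most
$$2\Phi_w(\mathcal X)^2\le4\sup_{w'}|\Phi_{w'}(\mathcal X)-\Phi_{w'}(\mathcal Y)|^2+8n^{-4}\mathcal E(\mathcal Y).$$
The right side does not depend on $V$. By Lemma 5, its expectation is at most $C\beta^4L^2r\ell^5+8\tau/n^3$. Substituting the values of $\beta$ and $r$, and using $n\ge3$, gives the theorem. ∎

### Proof of Theorem 6

We claim that for every subspace $S$,
$$\delta(x,S)\le\epsilon^2\ \text{ and }\ \delta(x,V)\ge\epsilon^2+\gamma\quad\Longrightarrow\quad|P_SQx|\ge\gamma|x|/2.\tag{10}$$
Indeed, let $|x|=1$ and $\rho=|Qx|$. Then $\rho^2=\langle Qx,x\rangle\le|P_SQx|+\rho\epsilon$, and $\rho^2-\rho\epsilon\ge(\rho^2-\epsilon^2)/2\ge\gamma/2$.

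Take $S=\operatorname{span}\mathcal Y$, which is independent of $\mathcal X$ and has dimension at most $n$. By (10), the expected energy is at most
$$4\gamma^{-2}\,\mathbb E\sum_{x\in\mathcal X}|P_SQx|^2=4\gamma^{-2}n\,\mathbb E\operatorname{tr}(P_SQKQ)\le4\gamma^{-2}n^2\|QKQ\|.$$
For $V=V_M$, the norm $\|QKQ\|$ is either zero or the $(\lfloor M\rfloor+1)$-th eigenvalue of $K$. So it is at most $\tau/M$. ∎

## B Omitted Proofs in Section 4

### Proof of Lemma 7 in Setting A

We use a version of the tensor programs of Yang and Hu (2021) that allows averages over arbitrarily many inputs. Related moment estimates appear in Golikov and Yang (2022).

The seed consists of independent standard Gaussian matrices: a fixed number of $n\times n$ matrices $\Theta$, and one matrix $U$ with $n$ rows. A *variable* is a family of random vectors $x(a)\in\mathbb R^n$, indexed by a finite set of any size. A *program* is a fixed finite list of instructions of the following kinds.

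1. *Input:* $x(a)=Ue(a)$ for a deterministic vector $e(a)$, or $x(a)=e(a)\mathbf 1$ for a deterministic scalar $e(a)$. In both cases $|e(a)|\le1$.
2. *Coordinatewise map:* $x(a)_i=\phi(y^1(a)_i,\dots,y^k(a)_i)$, where $\phi$ is a fixed $C^1$ function with polynomially bounded gradient.
3. *Average:* $x(a)=\sum_{a'}u(a,a')y(a')$, with deterministic weights satisfying $\sum_{a'}|u(a,a')|\le1$. This includes re-indexing.
4. *Linear map:* $x(a)=My(a)$, where $M$ is $\Theta/\sqrt n$, $\Theta^\top/\sqrt n$ or $\mathbf 1\mathbf 1^\top/n$.

Setting A is such a program. The initial $v$ is an extra column of $U$. A trained matrix acts by
$$W^l_t\,y(a)=W_0^l\,y(a)-\sum_{s<t}\eta_s\operatorname{avg}_{a'}\ g_s^{l+1}(a')\odot\frac{\mathbf 1\mathbf 1^\top}n\big(\sigma(h_s^l(a'))\odot y(a)\big),$$
which uses variables indexed by pairs $(a,a')$. The same holds for its transpose and for $U_ta$, where the scalars $\langle a',a\rangle$ enter as inputs. The variants listed after Lemma 7 add only re-indexings, averages and fixed sums.

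We show by induction over the instructions that every variable satisfies
$$\big\||x(a)|_\infty\big\|_{L^p}+\big\|\,\|\nabla_\theta x(a)\|\,\big\|_{L^p}\le p^C\qquad\text{for all }a\text{ and all }p\ge\log n.\tag{11}$$
Since $p\ge2$, constant factors can be absorbed into the exponent. A maximum over $n$ coordinates costs a factor $n^{1/p}\le e$ in $L^p$.

For an input, the coordinates are bounded constants or Gaussians of variance at most 1, and the Jacobian has norm at most 1.

For a coordinatewise map, $\nabla x=\sum_j\operatorname{diag}(\partial_j\phi)\nabla y^j$. Both $\phi$ and $\partial_j\phi$ are bounded by a polynomial in the $|y^j|_\infty$, so (11) follows from Hölder's inequality. For an average, it follows from Minkowski's inequality.

For a linear map, $\|M\|$ has $L^p$ norm at most $C\sqrt p$. Perturbing $\Theta$ by a matrix of unit Frobenius norm changes $\Theta y/\sqrt n$ or $\Theta^\top y/\sqrt n$ by at most $|y|_\infty$ in Euclidean norm. Hence
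$$\|\nabla x\|\le|y|_\infty+\|M\|\,\|\nabla y\|,$$
which bounds the Jacobian.

To bound the coordinates, let $\Pi$ be a permutation matrix. Replacing every $\Theta$ by $\Pi\Theta\Pi^\top$ and $U$ by $\Pi U$ preserves the law of the seed and replaces every variable $x$ by $\Pi x$. The coordinates of $x$ therefore have the same law, and
$$\mathbb Ex_i^2=\tfrac1n\mathbb E\sum_{i'}x_{i'}^2\le\mathbb E\big[\|M\|^2|y|_\infty^2\big]\le p^C .$$
By (G3) and the Jacobian bound, $\|x_i-\mathbb Ex_i\|_{L^p}\le p^C$. Taking the maximum over $i$ proves (11).

Choosing $p=\log n$ in (11) bounds $L$ and $\tau$. ∎

### Proof of Lemma 7 in Setting B

We have $\tau\le C$ because $\sigma$ is bounded. Use the Euclidean metric in the coordinates $(U,\sqrt n\,W^l,v)$. Let $\mathcal B_R$ be the convex set where $\|W^l\|\le R$ for all $l$ and $|v|\le R\sqrt n$. The seed lies in $\mathcal B_3$ with probability $1-Ce^{-cn}$. Let $\tilde z$ be $z$ composed with the nearest-point projection onto $\mathcal B_3$, which is 1-Lipschitz.

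All entries of $\sigma(h^l)$ and $g^l$ are bounded by $C$. So a step of size $\eta$ changes $\|W^l\|$ and $|v|/\sqrt n$ by at most $C\eta$. A trajectory that starts in $\mathcal B_3$ thus stays in $\mathcal B_R$ with $R=3+CT$.

On $\mathcal B_R$, induction over the layers gives the following Lipschitz constants for each input:

- $h^l$ has constant $CR^{l-1}$;
- $f$ has constant $CR^H/\sqrt n$;
- $\mathcal L'v$ has constant $CR^{H+1}$;
- every $g^l$ has constant $CR^{2H}$.

The last item uses that $\sigma'(h^l)$ multiplies a clipped, hence entrywise bounded, vector.

The update directions are averages of $g^1a^\top$, $g^{l+1}\sigma(h^l)^\top/\sqrt n$ and $\mathcal L'\sigma(h^H)$. They are therefore $CR^{2H}$-Lipschitz, and one step is $(1+C\eta R^{2H})$-Lipschitz. Multiplying over the steps, $\tilde z$ has sensitivity at most
$$CR^H\exp(CTR^{2H})\le\exp\big(C(1+T)^{2H+1}\big)\le\exp(C\log^{1/3}n).\qquad∎$$

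### Proof of Theorem 8

Apply Theorem 3 with $V=V_{n/\omega}$, and Theorem 6 with $V=V_{n\omega}$. In Setting B, apply Theorem 3 to $\tilde z$, at a cost of $Ce^{-cn}$ in probability.

The neurons that violate one of the two implications have expected energy at most
$$CL^2\ell^{15}\frac n\omega+\frac\tau n+4\ell^2\tau\frac n\omega\le\frac{\gamma^4n}2,$$
by Lemma 7 and the choice of $\omega$. Each active neuron has energy at least $\gamma^2$. By Markov's inequality, the probability that more than $\gamma n$ active neurons are violators is at most $\gamma/2+Ce^{-cn}\le\gamma$. ∎

## C Omitted Proofs in Section 5

Let $G=(S_D)^j$ permute the vocabulary of each nuisance token separately, and write $(\pi u)(a)=u(\pi a)$ for $u\in\mathcal H$. The training set and its labels are invariant under $G$. So permuting the corresponding columns of $U$ applies $\pi$ to every trained neuron. The law of $\mathcal X$ is therefore $G$-invariant, and $K$ commutes with $G$.

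As a representation of $S_D$, the space $\mathbb R^D$ is the sum of the constants and an absolutely irreducible representation of dimension $D-1$. Taking tensor products shows that $\dim F_i\le CD^i$, and that $F_i^\perp$ is a sum of irreducible representations of $G$ of dimension at least $(D-1)^{i+1}$.

Let $Q_i=I-P_{F_i}$, and let $M\succeq0$ commute with $G$. Every eigenspace of $M$ in $F_i^\perp$ is $G$-invariant, so it has dimension at least $(D-1)^{i+1}$. Hence
$$\|Q_iMQ_i\|\le\operatorname{tr}M\,/\,(D-1)^{i+1}.\tag{12}$$

In Setting B, Theorem 3 is again applied to $\tilde z$ throughout.

### Proof of Theorem 9

By Theorem 3 and Lemma 7, the violators of the first implication have expected energy at most $D^{k+o(1)}$. By Theorem 6 and (12), the violators of the second have expected energy at most $n^2D^{-k-1+o(1)}$. Both bounds are $n^{1-\Omega(1)}$, because $k<\kappa<k+1$. Markov's inequality finishes the proof, as in Theorem 8. ∎

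### Proof of Theorem 10

**Part 1.** With probability $1-o(1)$, every $x\in\mathcal X$ satisfies $\max_a|x(a)|\le\ell^C$. In Setting B this holds because $\sigma$ is bounded. In Setting A it follows from (11) and a union bound over the polynomially many inputs.

By invariance, we may replace $\mathcal X$ by $\pi\mathcal X$, where $\pi$ is uniform in $G$ and independent of both layers. This leaves $|x|$, $\max_a|x(a)|$ and $\delta(x,F_0)$ unchanged. Condition on $\mathcal X$ and $\mathcal Y$. Fix an active $x$ with $\max_a|x(a)|\le\ell^C$ and $\delta(x,F_0)\ge\epsilon^2+\gamma$. Fix also a subspace $S$ of dimension at most $s$, where $s\le\gamma^2(D-1)/32$.

Put $\varphi(\pi)=|P_SQ_0\pi x|$. By (10), if $\delta(\pi x,S)\le\epsilon^2$, then $\varphi(\pi)\ge\gamma|x|/2$. On the other hand, (12) applied to $\mathbb E_\pi[\pi x\otimes\pi x]$ gives $\mathbb E\varphi^2\le s|x|^2/(D-1)$. So the set $\mathcal A=\{\varphi\le\gamma|x|/4\}$ has probability at least $1/2$.

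Suppose $\pi$ and $\pi'$ differ in $t$ of their $jD$ entries. Then $\pi x$ and $\pi'x$ differ on at most a fraction $t/D$ of the inputs, so
$$|\varphi(\pi)-\varphi(\pi')|\le2\ell^C\sqrt{t/D}.$$
Since $|x|\ge\gamma$, any $\pi$ with $\varphi(\pi)\ge\gamma|x|/2$ has Hamming distance at least $D/\ell^C$ from $\mathcal A$.

Maurey's martingale inequality (Maurey, 1979; Ledoux, 2001, Chapter 4) states that a uniform element of $G$ is at Hamming distance $t$ or more from a set of probability at least $1/2$ with probability at most $2\exp(-ct^2/(jD))$. Thus, for a constant $C_1$,
$$\Pr\big[\delta(\pi x,S)\le\epsilon^2\big]\le2\exp(-D/\ell^{C_1}).$$

Take $s=\lfloor D/\ell^{C_1+3}\rfloor$. Sum this bound over the $n$ choices of $x$ and the at most $(n+1)^s$ spans of at most $s$ neurons of $\mathcal Y$. The total is $o(1)$. So, with probability $1-o(1)$, every match containing such a neuron includes more than $s$ neurons of $\mathcal Y$.

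**Part 2.** Let $b=\lceil D\omega\rceil=D^{1+o(1)}$, with $\omega$ as in Theorem 8. Since $\kappa>1$, we can partition the $n$ indices into groups of sizes between $b$ and $2b$. Restricting the layer to a group does not increase its sensitivity.

Apply Theorem 3 to each group, with $V=F_1$. Consider the neurons with $\delta(x,F_1)\le\epsilon^2-\gamma$ that are unmatched within their own group. Their total expected energy is at most
$$\frac nb\,CL^2D\ell^{15}+\frac{n\tau}{b^2}=O(\gamma^4n).$$
By Markov's inequality, with probability $1-o(1)$ only $o(n)$ of them are active.

Every other active neuron with $\delta(x,F_1)\le\epsilon^2-\gamma$ lies in a match with at most $4b$ neurons. A minimal sub-match containing that neuron is simple. ∎

## D Instances without Low Sensitivity

**Almost equal layers can have an empty maximum match.** Let $e_1,\dots,e_{2k+1}$ be orthonormal, and call the two vectors $(e_i\pm e_{i+1})/\sqrt2$ the neurons of level $i$. Let $\mathcal X$ contain the odd levels $1,3,\dots,2k-1$, and let $\mathcal Y$ contain the even levels $2,4,\dots,2k$. Repeat every neuron $n/2k$ times.

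The two kernels have trace 1 and differ by $1/k$ in trace norm. A fraction $1-1/k$ of each layer lies exactly in the span of the other.

Nevertheless, there is no nonempty match for $\epsilon<1/\sqrt2$. Suppose one exists, and let $i$ be its lowest level. All of its neurons from the other layer have level above $i$, so they are orthogonal to $e_i$. A neuron of level $i$ is then at distance at least $1/\sqrt2$ from their span, a contradiction.

If the seed chooses between these two layers by a fair coin, then with probability $1/2$ all $n$ neurons are unmatched, although they span only $2k$ dimensions. So Theorem 3 needs a hypothesis on how the layer depends on the seed.

**The bound $L^2m$ is attained.** Let the seed consist of $m$ standard Gaussian vectors in $\mathbb R^d$, and use each of them as the activation vector of $k$ neurons. Then $n=mk$, $\tau=1$ and $L^2=k$.

As $d\to\infty$, the neurons have norm tending to 1, and the spans of two independent layers become orthogonal. For each fixed $\epsilon<1$, the maximum match is therefore empty with probability tending to 1. With $V=\operatorname{span}\mathcal X$ and $\gamma\le\epsilon^2$, the left side of Theorem 3 tends to $mk=L^2m$.
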